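# Parametric rate and efficient estimation for i.i.d. Gaussian continuous time moving average models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $N$ independent copies of $X(t)=\int_0^t a(t-s)\,dW(s)$ be observed continuously on $[0,T]$. The known adaptive estimators of $g=a^2$ balance a bias term against a variance term and converge at nonparametric rates. We show that this compromise is unnecessary. If $g\in\mathbb L^p([0,T])$ for some $p>2$, an estimator without smoothing parameter has integrated squared risk of order $1/N$. No regularity or invertibility of $a$ is needed. We give a nonasymptotic risk bound and prove that its leading constant is the local asymptotic minimax constant. The condition $p>2$ is sharp: no estimator is uniformly consistent on a ball of $\mathbb L^2([0,T])$. A second estimator has risk $O(1/(NT))$ on $[0,T/2]$ for every $N\ge2$.

**Keywords.** Blind deconvolution. Continuous time moving average. Efficiency. Gaussian processes. Nonparametric estimation.

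**MSC 2020.** 62G05, 62M09.

## 1. Introduction

Functional data often consist of independent records of one random phenomenon over a common time interval. Moving averages describe the memory of such records through a single function. We observe i.i.d. copies $(X_i(t),\,t\in[0,T])$, $i=1,\dots,N$, of the continuous time moving average (CMA)

$$X(t)=\int_0^t a(t-s)\,dW(s),\tag{1}$$

where $W$ is an unobserved Brownian motion and $a\in\mathbb L^2(\mathbb R^+)$ is deterministic. The aim is to estimate $g=a^2$.

This problem was introduced by Comte and Genon-Catalot (2021). Their projection estimators rest on the identity $\mathbb EX^2(t)=G(t):=\int_0^tg$. For the trigonometric basis, their main result (Theorem 1) bounds the risk of an adaptive estimator by

$$4\inf_{m^2\le N}\Big(\|g-g_m\|_T^2+c\,G^2(T)\frac{m^2\log N}{NT}\Big)+O\Big(\frac1N\Big),\tag{2}$$

where $g_m$ is the projection of $g$ on the first $m$ basis functions. For the Laguerre basis, the penalty has order $m\log N/N$ and the remainder contains $T\log N/N$. For periodic Sobolev regularity $\beta$, they obtain the rate $N^{-2\beta/(2\beta+2)}$, and $N^{-2\beta/(2\beta+1)}$ if $a$ is $C^1$. They reach $1/N$ when $a$ is $C^1$ and $a(0)=0$. They leave open the necessity of the logarithm, the role of $T/N$ and the question of optimality. We know of no later improvement.

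Two neighbouring problems have been studied. Brockwell *et al.* (2013) estimate the kernel from one long stationary path under a minimum phase condition, and prove a pointwise central limit theorem for Gaussian CARMA processes. When the input noise is *observed*, a square integrable kernel can be estimated by the input-output correlogram (see Buldygin and Blazhievska (2009), Blazhievska (2011)).

Here we first reconstruct the noise from the paths, by a rule whose output does not depend on $a$. This yields an estimator $\hat g$ such that, for every $g\in\mathbb L^2([0,T])$ and every $N$ larger than a numerical constant,

$$\mathbb E\|\hat g-g\|_T^2\le\frac{4V_T(g)}N+C\frac{\|g\|_T^2}{N^{10/9}}+\int_{T(1-\exp(-N^{1/9}))}^Tg^2 .$$

The constant $V_T(g)\le\pi\|g\|_T^2$ is explicit and optimal. Neither the projection bias nor the penalty of (2) remains.

The construction borrows several ideas. The relations between pairs of paths are the cross relations of blind channel identification (Xu *et al.* (1995)). Projecting a short pulse is the principle of spiking deconvolution (Robinson and Treitel (1980)). That such a projection on a shift invariant space produces an all-pass filter goes back to Beurling (1949) and Lax (1959). Conditioning on the orbit of a group is classical (see Eaton (1989)). Our contribution is the distribution theory of the reconstructed noise, its use in continuous time for an arbitrary kernel, and the resulting upper and lower bounds.

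Section 2 gives the assumptions, the reconstruction of the noise and a first estimator. Section 3 contains the main risk bound (Theorem 1). Rates and lower bounds are in Section 4 (Theorems 2 and 3), and Section 5 concludes. All proofs are in Section 6. Section 7 states the classical results that they use.

## 2. Estimation on a fixed subinterval

### 2.1. Assumptions and notation

We write $\|\cdot\|_T$ for the norm of $\mathbb L^2([0,T])$, and $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $\mathbb L^2(\mathbb R)$ or $\ell^2(\mathbb Z)$, with scalar or vector values. Functions on $\mathbb R^+$ are extended by zero. The letter $C$ denotes numerical constants, and

$$\kappa=N-1\ge1 .$$

We use the following assumptions.

- **[H0]** The function $g$ belongs to $\mathbb L^2([0,T])$.
- **[B]** $\int_0^Tg^2(t)\log^9\big(T/(T-t)\big)\,dt<+\infty$.

Assumption [H0] only says that the loss makes sense. By Hölder's inequality, [B] holds if $g\in\mathbb L^p([0,T])$ for some $p>2$.

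**Example 1.** The fractional kernels $a(t)=t^db(t)$, with $d>-1/4$ and $b$ measurable and bounded on $[0,T]$, satisfy both assumptions.

From now on, $X=(X_1,\dots,X_N)$ and $W=(W_1,\dots,W_N)$. By the stochastic Fubini theorem, $X=a*\dot W$ in the sense of distributions. A distribution is *causal* if it is supported in $[0,\infty)$. We denote by $\delta_0$ the Dirac mass and by $\mathcal F$ the Fourier transform, with $\mathcal F\delta_0=1$. For $\mathbb R^N$-valued $u,u'$, we set

$$u\wedge u'=(u_i*u'_j-u_j*u'_i)_{i,j},\qquad u\star u'=\sum_{i=1}^Nu_i(-\,\cdot)*u'_i .$$

A *filter* is a compactly supported causal $\mathbb R^N$-valued distribution $\phi$ such that the Euclidean norm $|\mathcal F\phi|$ equals $1$ on $\mathbb R$. The map $f\mapsto f*\phi$ is then an isometry from $\mathbb L^2(\mathbb R)$ into $\mathbb L^2(\mathbb R)^N$, with adjoint $u\mapsto\phi\star u$.

**Remark 1.** Let $t_0=\inf\operatorname{supp}a$. By Titchmarsh's theorem (Section 7), $t_0=\inf\operatorname{supp}X_1$ a.s., so $\min(t_0,T)$ is observed. The process $X(t_0+\cdot)$ is a CMA with kernel $a(t_0+\cdot)$, observed up to time $T-t_0$. Our estimators are set to zero on $[0,t_0]$ and computed from the shifted data elsewhere. We therefore take $t_0=0$ in all constructions and proofs. The risk bounds hold for every $t_0$.

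### 2.2. Reconstruction of the noise

For $0<\tau\le T$, consider the observable closed subspace

$$M_\tau=\{u\in\mathbb L^2(\mathbb R^+)^N:\ u\wedge X=0\text{ on }(-\infty,\tau)\}.$$

Since $u\wedge X=a*(u\wedge\dot W)$, Titchmarsh's theorem gives

$$M_\tau=\{u\in\mathbb L^2(\mathbb R^+)^N:\ u\wedge\dot W=0\text{ on }(-\infty,\tau)\}.\tag{3}$$

Thus $M_\tau$ does not depend on $a$.

Let $e_\lambda(t)=\sqrt{2\lambda}\,e^{-\lambda t}\mathbf 1_{t\ge0}$ and $\mathbf e_\lambda=(e_\lambda,0,\dots,0)$. Let $p_\lambda$ be the orthogonal projection of $\mathbf e_\lambda$ on $M_\tau$. It is nonzero because $M_\tau$ contains $\mathbb L^2([\tau,\infty))^N$. It is a measurable function of the data, because the projection on the kernel of a bounded operator $A$ is the strong limit of $(I+kA^*A)^{-1}$. With $p_\lambda'$ the distributional derivative on $\mathbb R$, set

$$\psi_\lambda=\frac{p_\lambda'+\lambda p_\lambda}{\sqrt{2\lambda}\,\|p_\lambda\|},\qquad\text{so that}\qquad\mathcal F\psi_\lambda=\frac{\mathcal Fp_\lambda}{\|p_\lambda\|\,\mathcal Fe_\lambda}.$$

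**Lemma 1.** *Almost surely, there is a filter $\phi^\tau$ supported in $[0,\tau]$, unique up to sign, such that*

$$\min_\pm\|\mathcal F\psi_{4^k/\tau}\pm\mathcal F\phi^\tau\|_\infty\longrightarrow0\qquad(k\to\infty).$$

The distribution $\sqrt{\kappa\tau}\,\phi^\tau$ is our substitute for $\dot W$ on $[0,\tau]$. Its sign has no effect on the estimators of $g$.

### 2.3. Correlation estimator

For $0<\tau<T$, we correlate the paths with the reconstructed noise:

$$\tilde a_\tau=\frac{\phi^\tau\star X}{\sqrt{\kappa\tau}}\,\mathbf 1_{[0,T-\tau]},\qquad\tilde g_\tau=\tilde a_\tau^2 .$$

Only the observations on $[0,T]$ are involved.

**Proposition 1.** *For all $N\ge2$ and almost all $t\in[0,T-\tau]$,*

$$\mathbb E(\tilde g_\tau(t)-g(t))^2\le\frac{4g(t)G(t)}{\kappa\tau}+\frac{3G^2(t)}{\kappa^2\tau^2}.\tag{4}$$

*In particular,*

$$\mathbb E\|\tilde g_{T/2}-g\|^2\le\frac{10\,G^2(T/2)}{(N-1)T}+\int_{T/2}^{\infty}g^2 .\tag{5}$$

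Inequality (5) shows that the term $T/N$ is not intrinsic to the problem. If $g\in\mathbb L^1(\mathbb R^+)\cap\mathbb L^2(\mathbb R^+)$, two paths suffice for consistency on the half-line as $T\to\infty$.

## 3. Efficient procedure under [H0]

The bound (4) deteriorates when $\tau$ is small, so it cannot be used up to the end of the interval. Instead, we solve equation (1) with the noise replaced by its reconstruction. Let

$$\rho_N=\exp(-N^{1/9}),\qquad T_N=T(1-\rho_N).$$

Define $\hat a\in\mathbb L^2([0,T_N])$ and $\hat g$ by

$$\sqrt{\kappa T}\;\hat a*\phi^T=X\quad\text{on }[0,T_N],\qquad\hat g=\hat a^2\,\mathbf 1_{[0,T_N]}.\tag{6}$$

The variance is described by

$$v(t)=\int_{t_0}^t\frac{g(s)\,ds}{T-t+s-t_0}\ \mathbf 1_{t>t_0},\qquad V_T(g)=\int_0^Tg(t)v(t)\,dt .$$

By Hilbert's inequality,

$$\|v\|_T\le\pi\|g\|_T,\qquad V_T(g)\le\pi\|g\|_T^2.\tag{7}$$

**Theorem 1.** *There are numerical constants $N_0$ and $C$ with the following property. Assume [H0], and let $N\ge N_0$ and $T>0$. Then equation (6) has almost surely a unique solution, and*

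$$\mathbb E\|\hat g-g\|_T^2\le\frac{4V_T(g)}N+C\frac{\|g\|_T^2}{N^{10/9}}+\int_{T_N}^Tg^2(t)\,dt.\tag{8}$$

*Under [B], the last term is $o(1/N)$.*

Let us compare (8) with (2). Let $g_m$ be the projection of $g$ on $m$ orthonormal functions $\varphi_j$ with $\sum_j\varphi_j^2\le L_m$. One has $L_m=m/T$ for the trigonometric basis with odd $m$, where $g$ is replaced by $g\mathbf 1_{[0,T]}$, and $L_m=2m$ for the Laguerre basis. As $g_m^2\le L_m\|g\|^2$, inequality (8) implies

$$\mathbb E\|\hat g-g\|_T^2\le2\inf_m\Big(\|g-g_m\|^2+TL_m\|g\|^2e^{-N^{1/9}}\Big)+C\frac{\|g\|_T^2}N.\tag{9}$$

One estimator thus satisfies an oracle inequality for all these bases at once. In the penalty, the factor $\log N/N$ is replaced by $\exp(-N^{1/9})$.

## 4. Rates of convergence

In this section $T$ is fixed, and infima are taken over all estimators $\check g$.

### 4.1. Exact constant

For $r>0$, let $\mathcal A(a,r)=\{a+a*h:\|h\|_\infty\le r\}$, kernels being restricted to $[0,T]$. Its elements are within $r\int_0^T|a|$ of $a$ in the uniform norm.

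**Theorem 2.** *Under [H0], for every $r>0$,*

$$\liminf_{N\to\infty}\ \inf_{\check g}\sup_{b\in\mathcal A(a,r)}N\,\mathbb E_b\|\check g-b^2\|_T^2\ge4V_T(g).$$

*If [B] also holds, then*

$$\lim_{r\to0}\limsup_{N\to\infty}\sup_{b\in\mathcal A(a,r)}N\,\mathbb E_b\|\hat g-b^2\|_T^2=4V_T(g).$$

For Brownian motion, $a=1$ on $[0,T]$, we have $V_T(g)=T$, so the local minimax risk is equivalent to $4T/N$.

### 4.2. Rates on Sobolev and Lebesgue balls

By (9), the risk of $\hat g$ on $[0,T]$ is $O(1/N)$ uniformly on any class where $\|g\|$ is bounded and $\|g-g_m\|^2\le Lm^{-s}$ for some $s>0$. This covers the bounded subsets of the Fourier-Sobolev and Sobolev-Laguerre spaces of every positive order. In fact, integrability alone decides the rate. Set

$$\mathcal R_N(p)=\inf_{\check g}\ \sup\big\{\mathbb E_a\|\check g-a^2\|_T^2:\ \|a^2\|_{\mathbb L^p([0,T])}\le1\big\}.$$

**Theorem 3.** *(i) For $2<p\le\infty$, $\mathcal R_N(p)$ is of exact order $1/N$ as $N\to\infty$, and $\hat g$ attains this order.*

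*(ii) There is a numerical constant $c>0$ such that $\mathcal R_N(2)\ge c$ for all $N$ and $T$.*

By (ii), no estimator satisfies (8) with the last term deleted. The obstruction lies in the boundary layer $[T_N,T]$, because the risk of $\hat g$ on $[0,T_N]$ is at most $C\|g\|_T^2/N$.

## 5. Concluding remarks

For continuously observed i.i.d. Gaussian CMA processes, the squared kernel can be estimated at the parametric rate and with the optimal constant, whatever its regularity. The logarithmic loss and the restriction on $T/N$ in earlier bounds can both be avoided.

These results describe the information contained in a continuous record. The space $M_\tau$ is defined by exact relations, and we do not claim that the estimators are stable under sampling or measurement error. Discrete data would require a regularized version and conditions on $a$. We have not optimized the exponent $1/9$ or the constant $N_0$. Gaussianity is essential in Lemma 2 below, and other driving processes are not covered.

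## 6. Proofs

The process $X(c\,\cdot)$ is a CMA with kernel $\sqrt c\,a(c\,\cdot)$, and our constructions and bounds are covariant under this change of time. We may therefore take $\tau=1$ in Lemma 1 and Proposition 1, and $T=1$ in Theorem 1. Sections 6.1 and 6.2 concern the noise alone.

### 6.1. A discrete model

We use $*$, $\star$, $\wedge$ and $\delta_0$ also for sequences indexed by $\mathbb Z$. The truncation $[x]_m$ keeps the entries of index $0,\dots,m-1$ and sets the others to zero. Let $(w_j)_{j\ge0}$ be i.i.d. $\mathcal N(0,I_N)$, with $w_j=0$ for $j<0$.

The real sequences $b=[b]_m$ with $b_0=1$ form a commutative group $U_m$ under truncated convolution. It acts on $\mathbb R^{mN}$ by $b\cdot x=[b*x]_m$. The orbit of $[w]_m$ is the affine space $[w]_m+F_m$, where

$$F_m=\operatorname{span}\{[w_{\cdot-k}]_m:\ 1\le k<m\}.$$

As $w_0\ne0$ a.s., $F_m$ has dimension $m-1$. Let $y^m$ be the point of smallest norm of the orbit, and set

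$$R_m=\|y^m\|,\qquad\nu_m=\kappa m+1,\qquad\varepsilon^m=R_m^{-1}\,y^m\star(w-y^m).$$

The vector $y^m$ is a maximal invariant. Hence the $\sigma$-fields $\mathcal G_m=\sigma(y^m)$ increase with $m$, and $F_m$ is $\mathcal G_m$-measurable.

**Lemma 2.** *(i) We have $y^m\star y^m=R_m^2\delta_0$. The sequence $y^m\wedge w$ vanishes at indices $<m$, and $\varepsilon^m$ vanishes at indices $\le0$.*

*(ii) Given $\mathcal G_m$, each of the sequences $w-y^m$ and $\varepsilon^m$ is centered Gaussian with covariance at most the identity. Moreover, $R_m^2\sim\chi^2(\nu_m)$.*

**Proof of Lemma 2.** (i) The vector $y^m$ is orthogonal to $F_m$. This space contains $[y^m_{\cdot-k}]_m$ for $k\ge1$ and $[(w-y^m)_{\cdot-k}]_m$ for $k\ge0$. This gives the first and third claims. The second follows from $y^m=[b*w]_m$ and $w\wedge w=0$.

(ii) Each map $x\mapsto b\cdot x$ has determinant one. Multiplication and inversion in $U_m\simeq\mathbb R^{m-1}$ have triangular Jacobian matrices with diagonal entries $\pm1$, so they preserve the Lebesgue measure $db$.

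Let $\gamma$ be the standard Gaussian density on $\mathbb R^{mN}$. The function $Z(x)=\int\gamma(b\cdot x)\,db$ is invariant, and it is positive and finite when $x_0\ne0$. For $f\ge0$ and invariant $H\ge0$, the substitution $x\mapsto b^{-1}\cdot x$ gives

$$\iint H(x)\gamma(x)\frac{f(b\cdot x)\gamma(b\cdot x)}{Z(x)}\,db\,dx=\iint H(x)f(x)\gamma(x)\frac{\gamma(b^{-1}\cdot x)}{Z(x)}\,db\,dx=\int Hf\gamma .$$

Since $b\mapsto b\cdot x$ is an affine bijection onto the orbit, the conditional law of $[w]_m$ has density proportional to $\gamma$ on $y^m+F_m$. As $y^m\perp F_m$, the vector $[w]_m-y^m$ is conditionally standard Gaussian on $F_m$. The $w_j$, $j\ge m$, are independent of $[w]_m$, which proves the claim on $w-y^m$.

By (i), $R_m^{-1}y^m\star$ is a contraction of $\ell^2$, whence the claim on $\varepsilon^m$. Finally, the $\chi^2(mN)$ variable $\|[w]_m\|^2$ is the sum of $R_m^2$ and an independent $\chi^2(m-1)$ variable. Laplace transforms give the law of $R_m^2$. □

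In particular, $y^m=\mathbb E(w\mid\mathcal G_m)$ is a martingale, so that

$$\mathbb E(y^m\star y^{m'})=\nu_m\delta_0\qquad(m\le m').\tag{10}$$

Now fix $n$. There is a unique real sequence $\xi$, supported in $\{1,\dots,n-1\}$, such that

$$\xi*y^n=w-y^n\quad\text{at indices }<n.\tag{11}$$

Write $\rho=\rho_N$. For a real sequence $f$ supported in $\{0\le j\le n(1-\rho)\}$, let

$$\|f\|_*^2=\sum_j\frac{f_j^2}{\kappa(n-j)}.$$

**Lemma 3.** *Let $N\ge N_0$. There are events $\Omega_n$ with $\mathbb P(\Omega_n)\to1$ such that, for $n\ge n_0(N)$ and every deterministic $f$ as above, the variable $Z=\langle f,\xi\rangle\mathbf 1_{\Omega_n}$ is symmetric and*

$$\mathbb EZ^2\le(1+CN^{-1/9})\|f\|_*^2,\qquad\mathbb EZ^4\le CN^{4/9}\|f\|_*^4 .$$

**Proof of Lemma 3.** *Step 1: a triangular system.* Set

$$\Lambda=N^{1/9},\qquad K=\lceil N^{2/9}\rceil,\qquad\Delta=\Lambda/K\le N^{-1/9},\qquad x_k=\rho e^{k\Delta},$$

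so that $x_0=\rho$ and $x_K=1$. For $0\le k\le K$, let $\chi_k$ be the piecewise linear hat function equal to $1$ at $x_k$ and to $0$ outside $(x_{k-1},x_{k+1})$. Then $\sum_k\chi_k=1$ on $[\rho,1]$.

Each $\chi_k$ is the Fourier transform of a measure of total variation at most $C$. Indeed, this total variation is invariant under affine changes of variable, and the two sides of the hat have ratio $e^\Delta\in[1,e]$. We also write $\chi_k$ for the multiplication of a sequence by $(\chi_k(1-j/n))_j$.

Let $m_k=\lceil nx_{k-1}\rceil\le n$ and

$$\Omega_n=\Big\{\max_{0\le k\le K}|R_{m_k}^2/\nu_{m_k}-1|\le n^{-1/4}\Big\}\in\mathcal G_n .$$

By Lemma 2, $\mathbb P(\Omega_n)\to1$. On $\Omega_n$ we have $R_{m_k}^2\ge\kappa nx_k/(2e)$ for $n\ge16$. For a random number or sequence $Y$, write $|Y|_p=(\mathbb E\|Y\|^p\mathbf 1_{\Omega_n})^{1/p}$.

Define $A_ku=R_{m_k}^{-2}\,y^{m_k}\star u$, an operator of norm $R_{m_k}^{-1}$. As $y^n=\mathbb E(w\mid\mathcal G_n)$,

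$$A_ky^n=\delta_0+b_k,\qquad b_k=R_{m_k}^{-1}\,\mathbb E(\varepsilon^{m_k}\mid\mathcal G_n).$$

The sequence $b_k$ vanishes at indices $\le0$. By Jensen's inequality and Lemma 2, for deterministic complex $c\in\ell^2$ and $p\ge2$,

$$\Big|\sum_sc_sb_k(s)\Big|_p\le C\sqrt{\frac p{\kappa nx_k}}\ \|c\|.\tag{12}$$

If $\chi_k(1-j/n)\ne0$, then $j+m_k\le n$, so $(A_ku)_j$ involves only entries of $u$ of index $<n$. We apply $\sum_k\chi_kA_k$ to (11) and obtain, at indices $j\le n(1-\rho)$,

$$\xi+B\xi=A(w-y^n),\qquad A=\sum_k\chi_kA_k,\quad B\xi=\sum_k\chi_k(b_k*\xi).$$

The matrix $B$ is strictly lower triangular with finitely many nonzero rows, hence nilpotent. Therefore

$$\langle f,\xi\rangle=\langle H,w-y^n\rangle,\qquad H=\sum_{l\ge0}(-1)^lH_l,\quad H_l=A^\top(B^\top)^lf .$$

The sequence $H$ is $\mathcal G_n$-measurable. By Lemma 2, $Z$ is conditionally centered Gaussian, and

$$\mathbb EZ^2\le|H|_2^2,\qquad\mathbb EZ^4\le3|H|_4^4.\tag{13}$$

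Let $f^{(k)}$ be the restriction of $f$ to $\{j:\chi_k(1-j/n)\ne0\}$. Each $j$ lies in at most two of these sets, and $n-j\le e\,nx_k$ on the $k$-th one. By the Cauchy-Schwarz inequality,

$$\sum_k\frac{\|f^{(k)}\|}{\sqrt{\kappa nx_k}}\le C\sqrt K\,\|f\|_*.\tag{14}$$

*Step 2: the leading term.* We have $H_0=\sum_kR_{m_k}^{-2}\,y^{m_k}*(\chi_kf)$, so (14) gives

$$|H_0|_4\le C\sqrt K\,\|f\|_*.\tag{15}$$

Let $\bar H_0$ be obtained by replacing $R_{m_k}^2$ with $\nu_{m_k}$. In the same way, $|H_0-\bar H_0|_2\le Cn^{-1/4}\sqrt K\|f\|_*$. By (10),

$$\mathbb E\|\bar H_0\|^2=\sum_{k,k'}\frac{\langle\chi_kf,\chi_{k'}f\rangle}{\max(\nu_{m_k},\nu_{m_{k'}})}\le e^{2\Delta}\|f\|_*^2,$$

because $\nu_{m_k}\ge e^{-2\Delta}\kappa(n-j)$ whenever $\chi_k(1-j/n)\ne0$. For large $n$, it follows that

$$|H_0|_2\le(1+CN^{-1/9})\|f\|_*.\tag{16}$$

*Step 3: the other terms.* For $l\ge1$, we have $H_l=\sum_{\mathbf k}A_{k_l}^\top u_{\mathbf k}$, where $\mathbf k=(k_0,\dots,k_l)$ and

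$$u_{\mathbf k}(j_l)=\sum_{j_0>\dots>j_{l-1}>j_l}f^{(k_0)}_{j_0}\prod_{i=0}^l\chi_{k_i}(z_i)\prod_{i=1}^lb_{k_{i-1}}(s_i),$$

with $z_i=1-j_i/n$ and $s_i=j_{i-1}-j_i$. In a nonzero term, $\rho\le z_0<\dots<z_l\le e$ and $z_i\le e\,x_{k_i}$. Hence

$$S:=\sum_{i=1}^l\frac{s_i}{nx_{k_i}}\le e\sum_{i=1}^l\frac{z_i-z_{i-1}}{z_i}\le e\log\frac{z_l}{z_0}\le6\Lambda .$$

With $\beta=l/(6\Lambda)$, we may thus insert in the sum the factor

$$e^l\,e^{-\beta S}\,e^{-\beta|S-6\Lambda|},$$

which equals $1$ when $S\le6\Lambda$.

The function $e^{-\beta|\cdot|}$ is the Fourier transform of a probability measure. We expand it and the $\chi_{k_i}$ as Fourier integrals. Since $S$ and the $z_i$ are affine in $(j_0,s_1,\dots,s_l)$, this represents $u_{\mathbf k}$ as an integral, against a deterministic measure of total variation at most $C^{l+1}$, of sequences

$$u(j_l)=\sum_{s_1,\dots,s_l\ge1}f^{(k_0)}_{j_0}e^{\mathrm i\omega_0j_0}\prod_{i=1}^lb_{k_{i-1}}(s_i)\,e^{\mathrm i\omega_is_i-\beta s_i/(nx_{k_i})},\qquad j_0=j_l+\sum_is_i,$$

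with deterministic real $\omega_i$.

Such a $u$ is a convolution. Its Fourier series is a translate of that of $f^{(k_0)}$, multiplied by $l$ random factors. We use (12) with $p=4l$, together with $\sum_{s\ge1}e^{-2\eta s}\le1/(2\eta)$. At each frequency, the $i$-th factor has $|\cdot|_{4l}$-norm at most

$$C\sqrt{\frac{4l}{\kappa nx_{k_{i-1}}}\cdot\frac{nx_{k_i}}{2\beta}}\le C\sqrt{\frac\Lambda\kappa\cdot\frac{x_{k_i}}{x_{k_{i-1}}}}.$$

Parseval's identity and the inequalities of Minkowski and Hölder give

$$|u|_4\le\big(C\sqrt{\Lambda/\kappa}\big)^l\sqrt{x_{k_l}/x_{k_0}}\ \|f^{(k_0)}\|.$$

On $\Omega_n$, the norm of $A_{k_l}$ is at most $C(\kappa nx_{k_l})^{-1/2}$. Summing over $\mathbf k$ and using (14), we get

$$|H_l|_4\le C\sqrt K\,\big(CK\sqrt{\Lambda/\kappa}\big)^l\|f\|_*\le CN^{1/9}(CN^{-2/9})^l\|f\|_* .$$

For $N\ge N_0$, it follows that $\sum_{l\ge1}|H_l|_4\le CN^{-1/9}\|f\|_*$. With (13), (15) and (16), this proves the lemma. □

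### 6.2. Passage to continuous time

Let $D=\{1\}\cup\{1-2^{-k}:k\ge1\}$. The filter $\phi^1$ of the next lemma will be identified with that of Lemma 1 in Section 6.3.

**Lemma 4.** *On some probability space, there are an $N$-dimensional Brownian motion $W$ and random filters $\phi^\sigma$, $\sigma\in D$, supported in $[0,\sigma]$, with the following properties.*

*(a) Almost surely, $\phi^\sigma\wedge\dot W=0$ on $(-\infty,\sigma)$ and $\phi^\sigma\star\dot W$ is causal.*

*(b) For all real $\omega$, $\mathbb E|\mathcal F\phi^1(\omega)-\mathcal F\phi^\sigma(\omega)|^2=2(1-\sqrt\sigma)$.*

*(c) Let $\varepsilon=\phi^1\star\dot W-\sqrt\kappa\,\delta_0$. For $f\in C_c^\infty(\mathbb R)$, the variable $\varepsilon(f)$ is symmetric, and*

$$\mathbb E\varepsilon(f)^2\le s^2,\qquad\mathbb E\varepsilon(f)^4\le3s^4,\qquad\text{where }s^2=\int_0^\infty f^2 .$$

*(d) If $N\ge N_0$, there is a random distribution $\xi$ supported in $[0,1-\rho]$ such that*

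$$\dot W=\sqrt\kappa\,(\delta_0+\xi)*\phi^1\quad\text{on }(-\infty,1-\rho).$$

*For $f\in C_c^\infty(\mathbb R)$, the variable $\xi(f)$ is symmetric, and*

$$\mathbb E\xi(f)^2\le(1+CN^{-1/9})s^2,\qquad\mathbb E\xi(f)^4\le CN^{4/9}s^4,\qquad\text{where }s^2=\int_0^{1-\rho}\frac{f^2(u)\,du}{\kappa(1-u)}.$$

**Proof of Lemma 4.** Keep $N$ fixed, and take $w_j=\sqrt n\,(W((j+1)/n)-W(j/n))$ in Section 6.1. With $m=\lceil n\sigma\rceil$, set

$$\dot W_{(n)}=\frac1{\sqrt n}\sum_jw_j\delta_{j/n},\qquad\phi_{(n)}^\sigma=\frac1{R_m}\sum_jy_j^m\delta_{j/n},\qquad\xi_{(n)}=\mathbf 1_{\Omega_n}\sum_{j\le n(1-\rho)}\xi_j\delta_{j/n}.$$

The last object is omitted if $N<N_0$.

By Lemma 2, $|\mathcal F\phi^\sigma_{(n)}|=1$. By Lemma 3, $\mathbb E|\mathcal F\xi_{(n)}(\omega)|^2$ is bounded uniformly in $\omega$ and large $n$. These distributions are supported in $[0,1]$ and bounded in mean square in the Sobolev space $H^{-1}(\mathbb R)$. By Rellich's theorem, their laws are tight in $H^{-2}(\mathbb R)$.

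Along a subsequence, the family $(W,(\phi^\sigma_{(n)})_{\sigma\in D},\xi_{(n)})$ therefore converges in law, the first component having the locally uniform topology. By Skorokhod's representation theorem, we may assume almost sure convergence. The limits have the required supports. The Fourier transforms converge pointwise, so the limits $\phi^\sigma$ are filters.

Moreover, $\dot W_{(n)}$ is the derivative of a step function converging locally uniformly to $W$. Hence the convolutions occurring in the statement converge in the sense of distributions. Property (a) now follows from Lemma 2(i), since

$$\phi^\sigma_{(n)}\star\dot W_{(n)}=\frac{R_m}{\sqrt n}\,\delta_0+\frac1{\sqrt n}\sum_{j\ge1}\varepsilon_j^m\delta_{j/n}.$$

We have $R_m/\sqrt n\to\sqrt{\kappa\sigma}$ in mean square. So (10) shows that the Hermitian product of $\mathcal F\phi^1(\omega)$ and $\mathcal F\phi^\sigma(\omega)$ has mean $\sqrt\sigma$, which gives (b). The identity in (d) is the limit of (11), as $\mathbb P(\Omega_n)\to1$.

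Symmetry is preserved under convergence in law. The moment bounds follow from Lemmas 2 and 3, Fatou's lemma and the convergence of Riemann sums. □

### 6.3. Proofs of Section 2

**Proof of Lemma 1.** By (3), $\psi_\lambda$ is a function of $W$ alone, so we may work on the space of Lemma 4. Write $M=M_1$, $\phi=\phi^1$, $\Phi_\sigma f=f*\phi^\sigma$ and $\Phi=\Phi_1$. The space $M$ is invariant under right shifts. It contains $W\mathbf 1_{[0,1]}$ and, by (a), $\Phi\mathbb L^2(\mathbb R^+)$.

Let $u\in M$. Then $\dot W_1*u=u_1*\dot W$ on $(-\infty,1)$. Consequently,

$$\dot W_1*(u\wedge\phi)=u_1*(\dot W\wedge\phi)=0\quad\text{on }(-\infty,1),$$

$$\dot W_1*(\phi^\sigma\star u)=u_1*(\phi^\sigma\star\dot W)=0\quad\text{on }(-\infty,0).$$

Titchmarsh's theorem gives

$$u\wedge\phi=0\text{ on }(-\infty,1),\qquad\phi^\sigma\star u\text{ is causal for all }\sigma\in D.\tag{17}$$

We also use the multiplicativity of the Laplace transform. If $\zeta$ is a scalar causal distribution with compact support and bounded Fourier transform, then

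$$\langle\zeta*f,e_\lambda\rangle=\langle\zeta*e_\lambda,e_\lambda\rangle\,\langle f,e_\lambda\rangle,\qquad f\in\mathbb L^2(\mathbb R^+).\tag{18}$$

*Step 1: decomposition of $p_\lambda$.* By (17), the orthogonal complement of $\Phi\mathbb L^2(\mathbb R^+)$ in $M$ is $M'=\{u\in M:\phi\star u=0\}$, which is invariant under right shifts. Let $q$ be the projection of $\mathbf e_\lambda$ on $M'$, and let $\alpha=\langle\phi_1*e_\lambda,e_\lambda\rangle$, where $\phi_1$ is the first component of $\phi$. By (18),

$$p_\lambda=\alpha\,\Phi e_\lambda+q,\qquad\|p_\lambda\|^2=\alpha^2+\|q\|^2.$$

For $r\ge0$,

$$\langle q(\cdot-r),q\rangle=\langle q(\cdot-r),\mathbf e_\lambda\rangle=e^{-\lambda r}\|q\|^2 .$$

Thus $q$ has the same autocorrelation as $\|q\|e_\lambda$, that is, $|\mathcal Fq|=\|q\|\,|\mathcal Fe_\lambda|$. If $\alpha\ne0$, we deduce

$$\|\mathcal F\psi_\lambda-\operatorname{sign}(\alpha)\mathcal F\phi\|_\infty\le2\|q\|/|\alpha|.\tag{19}$$

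*Step 2: the term $q$ is negligible.* Take $\lambda=4^k$ and $\sigma=1-2^{-k}$, and let $d=\|(\Phi-\Phi_\sigma)e_\lambda\|$. By (b), $\mathbb Ed^2\le2^{1-k}$, so $d\to0$ a.s.

The distribution $\zeta=\phi^\sigma\star\phi$ is causal, by (17) applied to $\Phi\mathbb L^2(\mathbb R^+)$. It satisfies $|\mathcal F\zeta|\le1$ and $\langle\zeta*e_\lambda,e_\lambda\rangle=1-d^2/2$. For $u\in M$, the first part of (17) yields

$$\zeta*u_1=\phi_1*(\phi^\sigma\star u)\quad\text{on }(-\infty,1-\sigma).$$

Both sides have norm at most $\|u\|$ in $\mathbb L^2(\mathbb R)$. Taking scalar products with $e_\lambda$ and using (18), we get

$$\big|(1-d^2/2)\langle u,\mathbf e_\lambda\rangle-\alpha\langle u,\Phi_\sigma e_\lambda\rangle\big|\le2e^{-\sqrt\lambda}\,\|u\|.\tag{20}$$

First take $u=W\mathbf 1_{[0,1]}$. Then $\langle u,\mathbf e_\lambda\rangle$ is centered Gaussian with variance equivalent to $\lambda^{-2}$. By the Borel-Cantelli lemma, a.s. $|\langle u,\mathbf e_\lambda\rangle|\ge\lambda^{-3/2}$ for large $k$. Since $|\langle u,\Phi_\sigma e_\lambda\rangle|\le\|u\|$, inequality (20) gives $|\alpha|\ge\lambda^{-2}$ for large $k$.

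Next take $u=q$. We have $\langle q,\mathbf e_\lambda\rangle=\|q\|^2$, and $|\langle q,\Phi_\sigma e_\lambda\rangle|\le d\|q\|$ because $q\perp\Phi e_\lambda$. For large $k$, inequality (20) gives

$$\|q\|/|\alpha|\le2d+4\lambda^2e^{-\sqrt\lambda}\longrightarrow0 .$$

With (19), this proves Lemma 1 and identifies its filter with $\pm\phi^1$. □

Since the estimators are functions of $X$, their risks can be computed on the space of Lemma 4. We use there the sign of $\phi^1$ given by that lemma.

**Proof of Proposition 1.** Choose $a_k\in C_c^\infty((0,\infty))$ converging to $a$ in $\mathbb L^2$. By (c),

$$\kappa^{-1/2}\big(\phi^1\star(a_k*\dot W)\big)(t)=a_k(t)+\kappa^{-1/2}\varepsilon(a_k(t-\cdot)).$$

We have $a_k*\dot W\to X$ in $\mathbb L^2(\Omega\times[0,T])$. The last term of the display converges in $\mathbb L^4(\Omega)$, uniformly in $t$. Hence $\tilde a_1=a+Z$ on $[0,T-1]$, where $Z(t)$ is symmetric and

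$$\mathbb EZ^2(t)\le G(t)/\kappa,\qquad\mathbb EZ^4(t)\le3G^2(t)/\kappa^2 .$$

By symmetry,

$$\mathbb E\big((a+Z)^2-g\big)^2=4g\,\mathbb EZ^2+\mathbb EZ^4,\tag{21}$$

which gives (4). Integrating with $\tau=T/2$ and using $\int_0^t2gG=G^2(t)$, we obtain (5). □

### 6.4. Proof of Theorem 1

Let $T=1$, and take $a_k$ as above. By (d),

$$\sqrt\kappa\,(a_k+a_k*\xi)*\phi^1=a_k*\dot W\quad\text{on }[0,T_N].$$

The variables $(a_k*\xi)(t)=\xi(a_k(t-\cdot))$ converge in $\mathbb L^4(\Omega)$, uniformly in $t$, to symmetric variables $Z(t)$. For $t\le T_N$,

$$\mathbb EZ^2(t)\le(1+CN^{-1/9})\frac{v(t)}\kappa,\qquad\mathbb EZ^4(t)\le CN^{4/9}\frac{v^2(t)}{\kappa^2}.$$

Convolution with $\phi^1$ is causal and bounded on $\mathbb L^2$. Passing to the limit shows that $a+Z$ solves (6).

The identity in (d) also forces $0\in\operatorname{supp}\phi^1$. So the solution is unique, by Titchmarsh's theorem. It is measurable, being the limit of the Tikhonov regularized solutions.

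By (21),

$$\mathbb E\int_0^{T_N}(\hat g-g)^2\le\frac4\kappa(1+CN^{-1/9})V_T(g)+CN^{-14/9}\|v\|_T^2 .$$

Together with (7), this gives (8). Finally, $\log^9(T/(T-t))\ge N$ on $[T_N,T)$. Under [B], it follows that $N\int_{T_N}^Tg^2\to0$. □

### 6.5. Proof of Theorem 2

Let $(h_j)$ be an orthonormal basis of $\mathbb L^2([0,T],(T-s)\,ds)$ made of functions in $C_c^\infty((0,T))$. Fix $d\ge1$. For $\theta\in\mathbb R^d$, define on $[0,T]$

$$h_\theta=\sum_{j\le d}\theta_jh_j,\qquad r_\theta=\sum_{k\ge1}h_\theta^{*k},\qquad a_\theta=a+a*r_\theta .$$

As $r_\theta=h_\theta+O(|\theta|^2)$ uniformly, $a_\theta\in\mathcal A(a,r)$ for small $\theta$. The map $\theta\mapsto a_\theta^2$ is differentiable at $0$ in $\mathbb L^2([0,T])$, with partial derivatives $2a\,(a*h_j)$.

Under $a_\theta$, set $U=W+r_\theta*W$. Then $X=a*\dot U$ is a fixed function of $U$, so it suffices to prove the lower bound when $U$ is observed. The coordinates of $U$ solve the linear equations

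$$dU_i=(h_\theta*\dot U_i)\,dt+dW_i,\qquad h_\theta*\dot U_i=h_\theta'*U_i .$$

By Girsanov's theorem, the log-likelihood ratio of $\theta/\sqrt N$ against $0$ is $\theta^\top\Gamma_N-\frac12\theta^\top J_N\theta$, where

$$\Gamma_{N,j}=\frac1{\sqrt N}\sum_i\int_0^T(h_j*\dot U_i)\,dU_i,\qquad J_{N,jk}=\frac1N\sum_i\int_0^T(h_j*\dot U_i)(h_k*\dot U_i)\,dt .$$

Under $\theta=0$, we have $\mathbb EJ_{N,jk}=\int_0^T(T-s)h_jh_k\,ds=\mathbf 1_{j=k}$. By the law of large numbers and the central limit theorem, the model is locally asymptotically normal with identity information.

We apply the local asymptotic minimax theorem to the projection of $a_\theta^2$ on the span of the $d$ derivatives. The lower limit in Theorem 2 is then at least

$$4\sum_{j\le d}\int_0^Tg\,(a*h_j)^2 .$$

For $t<T$, the numbers $(a*h_j)(t)$ are the coefficients of $s\mapsto a(t-s)/(T-s)$ in the basis $(h_j)$. By Parseval's identity, $\sum_j(a*h_j)^2(t)=v(t)$. Letting $d\to\infty$ gives the first claim.

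For the second claim, apply (8) to $b\in\mathcal A(a,r)$. All these kernels have the same $t_0$. By (7), $V_T(b^2)\to V_T(g)$ uniformly as $r\to0$. For fixed $r$, $\|b^2\|_T$ is bounded and, uniformly in $b$,

$$\int_{T_N}^Tb^4\le8\int_{T_N}^Tg^2+O(\rho_N)=o(1/N).\qquad□$$

### 6.6. Proof of Theorem 3

(i) On the unit ball of $\mathbb L^p$, the norm $\|g\|_T$ is bounded and $\int_{T_N}^Tg^2\le(T\rho_N)^{1-2/p}$. So (8) gives the upper bound. The lower bound is Theorem 2 at a small positive constant kernel, with $r$ small.

(ii) By rescaling time and amplitude, $\mathcal R_N(2)$ does not depend on $T$, and the minimax risk on the ball of radius $L$ is $L^2\mathcal R_N(2)$. We take $T=2n$ and let $n\to\infty$, with $N$ fixed.

*Step 1: a prior.* Let $\theta_j\sim\mathcal N(0,1/j)$, $j\in\{1\}\cup\{3,\dots,n\}$, be independent. On $[0,2n]$, set

$$b=\sum_j\theta_j\mathbf 1_{[2n-j,\,2n-j+1)},\qquad a=\mathbf 1_{[0,1]}*(\delta_0+b).$$

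By Young's inequality, $\|g\|_T^2\le1+\sum_j\theta_j^4$. Hence $\mathbb E\|g\|_T^4\le C_0$, a numerical constant. Since the index $2$ is omitted,

$$g(2n-1+x)=\theta_1^2x^2,\qquad0\le x\le1.\tag{22}$$

The data are a function of $U=W+b*W$, and we may suppose that $U$ is observed. On $[0,n]$, $U=W$. At time $2n-x$, with $0\le x\le n$, the drift of $U$ is $\sum_j\theta_jS_j(x)$, where

$$S_j(x)=W(j-x)-W(j-x-1),\qquad x\ge0 .$$

The $S_j$ belong to $\mathcal H=\mathbb L^2(\mathbb R^+)^N$ and, for $j\le n$, are determined by $W$ on $[0,n]$.

We thus have a Gaussian linear model. The posterior is Gaussian, and its precision matrix is the Gram matrix of the vectors $\eta_j=(S_j,\sqrt j\,\mathbf 1_{\{j\}})$ of $\mathcal H\oplus\ell^2$. The posterior variance of $\theta_1$ is therefore

$$s_n^2=\operatorname{dist}\big(\eta_1,\operatorname{span}(\eta_3,\dots,\eta_n)\big)^{-2}.$$

*Step 2: $s_n\to1$ almost surely.* It suffices to show that the closed span $\mathcal V$ of $(\eta_j)_{j\ge3}$ contains $\mathcal H\oplus0$. Fix a compactly supported $f\in\mathcal H$, and set

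$$u_m=\frac1m\sum_{m<j\le2m}\langle f,S_j\rangle\,\eta_j\in\mathcal V .$$

The second component of $u_m$ is supported in $(m,2m]$ and is bounded in mean square. The first component vanishes for $x>2m$. For large $m$, its mean at $x$ is

$$Qf(x)=\int_0^\infty(1-|x-x'|)_+f(x')\,dx'.$$

Its variance at $x$ is $O(1/m)$, uniformly in $x$. Indeed, by Isserlis' formula and the independence of Brownian increments, each term $\langle f,S_j\rangle S_j(x)$ has bounded variance and is correlated with a bounded number of the others.

Hence $\sup_m\mathbb E\|u_m\|^2<\infty$. Moreover, along $m=2^k$, the first component converges a.s. to $Qf$ in $\mathbb L^2$ of every bounded interval. By Fatou's lemma, a.s. some subsequence of $(u_{2^k})$ is bounded. It then converges weakly to $(Qf,0)$, so $(Qf,0)\in\mathcal V$.

The operator $Q$ is bounded and self-adjoint, and $\langle Qf,f\rangle=\|\mathbf 1_{[0,1]}*f\|^2>0$ for every nonzero $f\in\mathcal H$. Its range is therefore dense. Taking $f$ in a countable dense set proves the claim.

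*Step 3: conclusion.* The posterior variance of $\theta_1^2$ is at least $2s_n^4$. By (22), the Bayes risk is at least $\frac25\mathbb Es_n^4$, which tends to $2/5$.

For the minimax risk on the ball of radius $L$, we may restrict to estimators with values in this ball. On the event $\|g\|_T>L$, their loss is at most $4\|g\|_T^4/L^2$. Therefore

$$\frac25\le L^2\,\mathcal R_N(2)+\frac{4C_0}{L^2}.$$

The choice $L^2=20C_0$ gives $\mathcal R_N(2)\ge1/(100C_0)$. □

## 7. Appendix

**Titchmarsh's theorem.** If $u$ and $u'$ are nonzero scalar causal distributions, then

$$\inf\operatorname{supp}(u*u')=\inf\operatorname{supp}u+\inf\operatorname{supp}u' .$$

For compact supports, this is Theorem 4.3.3 of Hörmander (1990). The causal case follows by multiplying by cutoff functions.

**Hilbert's inequality.** The operator $f\mapsto\int_0^\infty f(s)(\,\cdot+s)^{-1}ds$ has norm $\pi$ on $\mathbb L^2(\mathbb R^+)$ (Hardy *et al.* (1952), Chapter IX).

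**Local asymptotic minimax theorem.** Let $(P_{N,\theta})_{\theta\in\mathbb R^d}$ be locally asymptotically normal at $0$, with rate $\sqrt N$ and identity information. Let $\Psi$ be a map from $\mathbb R^d$ into a Euclidean space, differentiable at $0$. Then, for any estimators $\check\Psi_N$,

$$\sup_{I}\ \liminf_{N\to\infty}\ \max_{\theta\in I}N\,\mathbb E_{N,\theta/\sqrt N}\big|\check\Psi_N-\Psi(\theta/\sqrt N)\big|^2\ge\sum_{j\le d}|\partial_j\Psi(0)|^2,$$

where $I$ ranges over the finite subsets of $\mathbb R^d$. This result of Hájek and Le Cam is a case of Theorem 3.11.5 in van der Vaart and Wellner (1996).
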